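# Score Matching Learns All Quantile Moments at Once: Sharp Theory for Conditional Diffusion in Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional diffusion model can serve as the first stage of instrumental variable quantile regression (IVQR), with the moment conditions evaluated on generated data. Existing theory charges every such moment the total variation error of the generator. We show that the actual error is much smaller. For a ReLU network trained by denoising score matching with a sparsity penalty, we prove an oracle inequality that holds for every data distribution and simultaneously for all bounded moment functions. Each moment pays for its own complexity, and the score error enters only at second order. For smooth densities with polynomial tails, one adaptive fit is minimax optimal up to logarithms both in Hellinger distance and over a class containing the discontinuous moment functions of nonparametric IVQR. The second rate is the square of the first, down to $n^{-1/2}$. No linear smoother and no local estimator has this property: if it is optimal in total variation, it is polynomially slower on the moments of linear IVQR. As a consequence, for sufficiently regular densities, diffusion-based IVQR attains the classical structural rate from a single sample.

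## 1 Introduction

When a covariate is correlated with the unobserved determinants of an outcome, its effect on the outcome distribution can still be recovered from an instrument. The IVQR model of Chernozhukov and Hansen (2005) is

$$Y=f_0(X)+\epsilon,\qquad \mathbb P(\epsilon\le 0\mid Z)=\tau,$$

with outcome $Y\in\mathbb R$, covariate $X\in\mathbb R^d$ and instrument $Z\in\mathbb R^{d_z}$. Let $p(w\mid z)$ be the conditional density of $W=(X,Y)$. Then $f_0$ solves $\mathcal Tf_0=\tau$, where

$$\mathcal Tf(z)=\int \mathbf 1\{y\le f(x)\}\,p(w\mid z)\,dw. \tag{1}$$

Classical estimators invert a kernel or sieve estimate of $\mathcal T$ (Horowitz and Lee, 2007; Chen and Pouzo, 2012). Feng et al. (2026) instead fit $p$ by a conditional diffusion model and evaluate (1) on generated samples. They bound the resulting error by a total variation distance. For smooth $f_0$, their first-stage sample must therefore be polynomially larger than their second-stage sample. Kang et al. (2026) treat mean regression similarly, using Wasserstein bounds and auxiliary samples. For a $\beta$-smooth density in dimension $D$, the total variation rate is at best $n^{-\beta/(2\beta+D)}$, whereas a sample average has error $n^{-1/2}$. This raises two questions. Does passing the data through a generator really lose so much? And can a neural generator do anything here that a classical density estimator cannot?

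In this work, we answer both. A trained network cannot be improved much by attaching a small network in parallel. Its error is therefore almost orthogonal to every small network. To first order, the error of a generated moment is the inner product of the score error with a vector field determined by that moment. Expanding this field in networks of increasing size bounds all moments at once, including discontinuous ones that were never specified during training.

Statistical theory for diffusion models has mainly concerned total variation and Wasserstein distances (Oko et al., 2023; Fu et al., 2024; Stéphanovitch et al., 2025), recently also under heavy tails (Yu and Yu, 2026). Chewi et al. (2025) prove efficiency of score matching in parametric families, and Lin and Han (2026) study bootstrap processes built from generators. Simultaneous optimality for a density and its functionals is the plug-in problem of Bickel and Ritov (2003). Nickl (2007) and Giné and Nickl (2008) obtain such results for classical estimators with smooth test functions and, on the line, with distribution functions. One can also correct a generator afterwards for chosen tests, by boosting (Trevisan et al., 2009) or debiasing (Decruyenaere et al., 2024). No correction is used here.

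Several ideas in our proofs have earlier sources. Perturbing an estimator along a representer is standard in sieve theory (Shen, 1997). Błasiok et al. (2024) showed that loss minimization over networks of most sizes yields multicalibration, and our use of parallel subnetworks follows their idea. The penalty is of the type studied by Barron and Cover (1991). Imaizumi and Fukumizu (2019) separate networks from linear estimators when the *true function* is discontinuous. In our separation the true density is uniformly smooth, and only the moments are discontinuous.

### 1.1 Contributions

- We prove a distribution-free oracle inequality for all bounded moments of a trained conditional diffusion model (Theorem 3.1). It extends to unpenalized training at most network sizes (Proposition 3.1).
- We determine, up to logarithms, the minimax rates for Hellinger loss and for a class of quantile moments under any integrable polynomial tail. One fit attains both, without knowing the smoothness or the tail index (Theorem 3.2).
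- We prove that linear and local estimators cannot attain both rates (Theorem 3.3).
- We obtain a rate for the structural function itself, with no auxiliary sample, sample splitting or orthogonalization (Theorem 3.4).

### 1.2 Notations

Put $k=d+1$, $D=k+d_z$, $\ell=\log n$ and $|w|_+=(1+|w|^2)^{1/2}$. The Hölder ball $\mathcal H^\beta(A)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $A$, with those of the highest order being $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $A$. For vector fields, $\|\cdot\|_\infty$ is the supremum over arguments and coordinates. Constants $c,C$ do not depend on $n$, and $n$ is always sufficiently large. The symbol $\widetilde{\mathcal O}$ hides powers of $\ell$. We write $P_Z$ for the law of $Z$ and $\mu_n$ for the empirical law of the instruments.

### 1.3 Paper Organization

Section 2 defines the estimator. Section 3 states the results and derives the main theorem from three lemmas. Section 4 concludes. The Supplementary Material contains all remaining proofs.

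## 2 Method

Both stages use the same i.i.d. sample $(W_i,Z_i)_{i\le n}$.

**Stage I: Learning the conditional law.** We fit the diffusion model of Section 2.1 and call its output density $\hat p(w\mid z)$. This stage does not depend on $\tau$ or on the structural class.

**Stage II: Solving the generated moment conditions.** Let $\widehat{\mathcal T}$ be (1) with $\hat p$ in place of $p$. Given a class $\mathcal F_0$, let $\hat f\in\mathcal F_0$ minimize, up to $1/n$, the criterion

$$\sup_{|\omega|\le n}\Big|\frac1n\sum_{i=1}^n\{\widehat{\mathcal T}f(Z_i)-\tau\}\,e^{\mathrm i\omega\cdot Z_i}\Big|. \tag{2}$$

These are the exponential instruments of Bierens (1982).

### 2.1 Conditional Diffusion Model

**Diffusion Process.** Let $dV_t=-V_t\,dt+\sqrt2\,dB_t$ with $V_0=W$. At each time, $V_t=m_tW+\sigma_tU$, where $m_t=e^{-t}$, $\sigma_t^2=1-m_t^2$, and $U\sim N(0,I_k)$ is independent of $(W,Z)$. We index noise levels by $s=\log(\sigma_t/m_t)$, so that $ds=dt/\sigma_t^2$. Let $[t_0,T]$ correspond to $s\in[-\ell,\ell]$. The score is $-\varepsilon^*/\sigma_t$, where

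$$\varepsilon^*(s,v,z)=\mathbb E[U\mid V_t=v,Z=z].$$

A noise predictor $\varepsilon$ defines the sampler

$$d\bar V_t=\Big\{\bar V_t-\frac{2\,\varepsilon(s(T-t),\bar V_t,z)}{\sigma_{T-t}}\Big\}dt+\sqrt2\,dB_t,\qquad \bar V_0\sim N(0,I_k), \tag{3}$$

with output $\bar V_{T-t_0}/m_{t_0}$.

**Networks.** We use ReLU networks $g:\mathbb R^{1+D}\to\mathbb R^k$ with $L=\lceil\ell^4\rceil$ hidden layers, arbitrary width, parameters bounded by $e^{\ell^4}$, and no output bias. Input coordinates are clipped to $[-n^2,n^2]$. The size $S(g)$ is the number of nonzero parameters. We write $[g]$ for $g$ with its output coordinates clipped to $[-\ell,\ell]$. Placing two networks in parallel gives

$$S(g+\theta h)\le S(g)+S(h),\qquad |\theta|\le1. \tag{4}$$

**Score Matching.** For vector-valued functions $a,b$ of $(s,V_t,Z,U)$, set

$$\langle a,b\rangle_{w,z}=\int_{-\ell}^{\ell}\mathbb E[a\cdot b\mid W=w,Z=z]\,ds.$$

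Its sample average is $\langle a,b\rangle_n$, and its average under $P(dw\mid z)\mu(dz)$ is $\langle a,b\rangle_\mu$. We write the subscript $z$ when $\mu$ is a point mass, and omit it when $\mu=P_Z$. Norms are denoted accordingly. The denoising loss is $\mathcal L_n(g)=\|[g]-U\|_n^2$. Define

$$\hat g\in\arg\min_g\{\mathcal L_n(g)+\lambda S(g)\},\qquad \lambda=\ell^{12}/n,\qquad \hat\varepsilon=[\hat g]. \tag{5}$$

Then $\hat p$ is the output density of (3) with $\varepsilon=\hat\varepsilon$. We treat the expectation over training noise, the solution of (3) and integration against $\hat p$ as exact. Approximating them requires simulation but no further data.

## 3 Theory

We study the error of a generated moment,

$$\Delta_\mu(\phi)=\iint\phi(w,z)\,\{\hat p(w\mid z)\,dw-P(dw\mid z)\}\,\mu(dz),\qquad \mu\in\{P_Z,\mu_n\}.$$

The main inequality requires no assumptions. Explicit rates use the following ones, where $A$ is a sufficiently large constant.

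**Assumption 3.1.** We have $p(w\mid z)=\nu(w)F(w,z)$, where $\nu$ is the probability density proportional to $|w|_+^{-\alpha}$ with $\alpha>k$. The factor satisfies $F\ge1/A$ and $F\in\mathcal H^\beta(A)$ with $\beta\ge1$.

**Assumption 3.2.** We have $d_z\ge d$ and $\mathbb P(|Z|>t)\le Ae^{-t^2/A}$ for all $t>0$.

**Assumption 3.3.** We have $f_0\in\mathcal F_0\subset\mathcal F$, where $\beta_q\ge\beta+1$ and

$$\mathcal F=\{f:\ |f(0)|\le A,\ \partial_jf\in\mathcal H^{\beta_q-1}(A)\text{ for all }j\}.$$

**Remark 3.1.** Assumption 3.1 is the envelope condition of Feng et al. (2026), with $\alpha>d+3$ relaxed to $\alpha>d+1$. Thus $W$ need not have a mean. The class $\mathcal F$ contains both a Hölder ball and affine functions.

For a bounded function $\phi$, define its *representer*

$$c_\phi(s,v,z)=\operatorname{Cov}\{\phi(W,Z),U\mid V_t=v,Z=z\}.$$

The bound involves three quantities:

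$$\begin{aligned}
\mathcal E_n&=\min_{J\ge1}\Big\{\min_{S(g)\le J}\|[g]-\varepsilon^*\|^2+\lambda J\Big\},\\
a_\mu(\phi,J)&=\min\{\|h-c_\phi\|_\mu:\ S(h)\le J,\ \|h\|_\infty\le\ell/4\},\\
\eta_\mu(\phi)&=\mathbb E_\mu|\phi(W+U/n,Z)-\phi(W,Z)|+\mathbb E_\mu\min\{1,|W|_+/n\}.
\end{aligned}$$

The first is the oracle bound on the *squared* score error. The second measures the complexity of the moment. The third accounts for early stopping and Gaussian initialization.

**Theorem 3.1 (All moments at once).** Let $(W,Z)$ have any distribution. With probability at least $1-n^{-2}$, for both choices of $\mu$ and all measurable $\phi$ with $|\phi|\le1$,

$$|\Delta_\mu(\phi)|\le C\Big\{\sum_{j\ge0:\ \lambda2^j\le\mathcal E_n}a_\mu(\phi,2^j)\sqrt{\lambda2^j}\;+\;\ell\,\mathcal E_n\;+\;\eta_\mu(\phi)\Big\}. \tag{6}$$

The constant $C$ and the required size of $n$ depend only on $d$ and $d_z$.

**Remark 3.2 (Interpretation).** A total variation argument gives $\sqrt{\mathcal E_n}$ for every $\phi$. If $a_\mu(\phi,J)=\widetilde{\mathcal O}(J^{-1/2})$, the first two terms of (6) are instead $\widetilde{\mathcal O}(n^{-1/2}+\mathcal E_n)$. The event does not depend on $\phi$, so the moments may be chosen after seeing the data and the generator.

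The penalty can be replaced by a size constraint, as in the estimator of Feng et al. (2026).

**Proposition 3.1 (Unpenalized training).** Fix an integer $J_0\in[\mathcal E_n/\lambda,n]$. On the event of Theorem 3.1, all but a fraction $C/\ell$ of the integers $J\in(J_0,2J_0]$ have the following property. Every minimizer of $\mathcal L_n$ over $\{S(g)\le J\}$ satisfies (6), with $\mathcal E_n$ replaced by $\lambda J_0$ and $C$ by $C\ell$.

We apply Theorem 3.1 to the class

$$\mathcal G=\big\{\mathbf 1\{y\le f(x)\}\,q(w,z)\cos(\omega\cdot z+\vartheta):\ f\in\mathcal F,\ q\in\mathcal H^\beta(A),\ |\omega|\le n,\ \vartheta\in[0,2\pi]\big\}.$$

For an estimator $\tilde p$, put

$$H^2(\tilde p,p)=\mathbb E_Z\int(\sqrt{\tilde p}-\sqrt p)^2dw,\qquad d_{\mathcal G}(\tilde p,p)=\sup_{\phi\in\mathcal G}\Big|\mathbb E_Z\int\phi\,(\tilde p-p)\,dw\Big|.$$

Define

$$r=\min\Big\{\frac\beta D,\frac{\alpha-k}{2k}\Big\},\qquad R_n=n^{-\frac{2r}{2r+1}}=\max\Big\{n^{-\frac{2\beta}{2\beta+D}},\,n^{-\frac{\alpha-k}{\alpha}}\Big\}.$$

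**Theorem 3.2 (Simultaneous minimax rates).** Under Assumptions 3.1 and 3.2, with $\mathcal F$ as in Assumption 3.3,

$$\mathbb E\,H^2(\hat p,p)=\widetilde{\mathcal O}(R_n),\qquad \mathbb E\,d_{\mathcal G}(\hat p,p)=\widetilde{\mathcal O}(n^{-1/2}+R_n),$$

uniformly over the model. With probability at least $1-2n^{-2}$, the second bound also holds for $\sup_{\phi\in\mathcal G}|\Delta_{\mu_n}(\phi)|$.

Conversely, let $Z$ be uniform on $[0,1]^{d_z}$. Over the densities in Assumption 3.1, the worst-case risks of every estimator in these two losses are at least $cR_n$ and $c(n^{-1/2}+R_n)$.

**Remark 3.3 (Rate comparison).** Feng et al. (2026) bound generated moments by $\widetilde{\mathcal O}(n^{-\beta/(2\beta+D\Phi)})$, where $\Phi>1$ for every finite $\alpha$. Here the tail costs nothing once $\alpha\ge k(1+2\beta/D)$. The moment rate is $\widetilde{\mathcal O}(n^{-1/2})$ exactly when $\beta\ge D/2$ and $\alpha\ge2k$.

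We next show that classical estimators lack this property. Let $Z$ be uniform on $[0,1]^{d_z}$. Consider possibly signed estimators $\tilde p$ whose supremum and $L^1$ norms are bounded by a power of $n$.

- Call $\tilde p$ *linear* if $\tilde p(w\mid z)=\sum_iK_i(w,z;W_i,Z_1,\dots,Z_n)$. Kernel, series and kernel ridge estimators with fixed tuning have this form.
- Call $\tilde p$ *local* if $\tilde p(w\mid z)$ is an arbitrary function of the observations within distance $\varrho_n=n^{-1/(2\beta+D)+o(1)}$ of $(w,z)$.

Let $\mathcal G_0\subset\mathcal G$ consist of the moment functions of linear IVQR,

$$\mathbf 1\{y\le a\cdot x+b\}\cos(\omega\cdot z+\vartheta),\qquad |a|_\infty\le1,\quad |b|\le2,\quad |\omega|\le n.$$

**Theorem 3.3 (Linear and local estimators fail).** Let $\tilde p$ be linear or local. Suppose that $\mathbb E\iint|\tilde p-p|\le n^{-\beta/(2\beta+D)+o(1)}$ at the single density $p=\nu$. Then, with $p$ ranging over Assumption 3.1,

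$$\sup_p\sup_{\phi\in\mathcal G_0}\Big|\mathbb E_p\iint\phi\,(\tilde p-p)\Big|\ge n^{-\frac{\beta+1}{2\beta+D}-o(1)}.$$

**Remark 3.4 (The separation).** Let $\beta>1$ and $\alpha\ge k(1+2\beta/D)$. The diffusion estimator meets the total variation hypothesis, and its moment exponent is $\min\{1/2,\,2\beta/(2\beta+D)\}$. Since $D\ge3$, this strictly exceeds $(\beta+1)/(2\beta+D)$. The hard alternatives are faint ridges along a hyperplane. A local estimator cannot detect them, and a linear estimator must resolve all orientations at once. A network can add the one ridge that is needed at small cost.

Finally, we return to $f_0$. The derivative of $\mathcal T$ at $f_0$ is $\mathcal T'u(z)=\int u(x)\,p(x,f_0(x)\mid z)\,dx$. Write $\|\cdot\|_X$ for the norm of $L^2(P_X)$.

**Assumption 3.4.** The instrument has a bounded density on $[0,1]^{d_z}$. The class $\mathcal F_0$ is compact in $L^2(P_X)$, and $f_0$ is its only element with $\mathcal Tf=\tau$ almost surely. There are $a\in[0,\beta_q)$ and distinct $\omega_j\in2\pi\mathbb Z^{d_z}$ with $|\omega_j|\le Cj$ such that, for all $u\in\mathcal F_0-f_0$ and $K\ge1$,

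$$\|u\|_X\le CK^{a/d}\Big(\sum_{j\le K}\big|\mathbb E[\mathcal T'u(Z)e^{\mathrm i\omega_j\cdot Z}]\big|^2\Big)^{1/2}+CK^{-\beta_q/d}.$$

This is a sieve link condition with degree of ill-posedness $a$.

**Theorem 3.4 (IVQR from one sample).** Suppose Assumptions 3.1–3.3 hold with $\beta\ge D/2$ and $\alpha\ge2k$. With probability at least $1-3n^{-2}$,

$$\sup_{|\omega|\le n}\big|\mathbb E_Z[\{\mathcal T\hat f(Z)-\tau\}e^{\mathrm i\omega\cdot Z}]\big|=\widetilde{\mathcal O}(n^{-1/2}),$$

simultaneously for all $\tau$ whose structural function lies in $\mathcal F_0$. For each $\tau$ at which Assumption 3.4 holds, on the same event,

$$\|\hat f-f_0\|_X=\widetilde{\mathcal O}\big(n^{-\beta_q/(2\beta_q+2a+d)}\big).$$

Up to logarithms, this is the rate known for estimators that work directly with the observed data (Horowitz and Lee, 2007; Chen and Pouzo, 2012).

### 3.1 Proof of Theorem 3.1

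Decompose

$$\Delta_\mu(\phi)=\underbrace{\Delta_\mu(\phi)-2\langle\hat\varepsilon-\varepsilon^*,c_\phi\rangle_\mu}_{\text{Term I}}+\underbrace{2\langle\hat\varepsilon-\varepsilon^*,c_\phi\rangle_\mu}_{\text{Term II}}.$$

**Bound Term I.** The generated law depends on the score linearly, up to a quadratic remainder.

**Lemma 3.1.** For every $\mu$ and every $|\phi|\le1$, we have $|\text{Term I}|\le3\|\hat\varepsilon-\varepsilon^*\|_\mu^2+C\eta_\mu(\phi)$.

**Lemma 3.2.** On an event $\Omega$ of probability at least $1-n^{-2}$, we have $\|\hat\varepsilon-\varepsilon^*\|_\mu^2+\lambda S(\hat g)\le C\mathcal E_n$ for both choices of $\mu$.

Hence $|\text{Term I}|\le C\{\mathcal E_n+\eta_\mu(\phi)\}$ on $\Omega$.

**Bound Term II.** The score error is almost orthogonal to small networks.

**Lemma 3.3.** On $\Omega$, if $1\le J\le2\mathcal E_n/\lambda$, $S(h)\le J$ and $\|h\|_\infty\le\ell/2$, then

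$$|\langle\hat\varepsilon-\varepsilon^*,h\rangle_\mu|\le C\big(\|h\|_\mu\sqrt{\lambda J}+\mathcal E_n\big).$$

Let $j_n$ be the largest $j$ with $\lambda2^j\le\mathcal E_n$, so that $j_n\le C\ell$. Let $h_j$ attain $a_\mu(\phi,2^j)$. A network of size one is zero, so $h_0=0$ and

$$c_\phi=\sum_{j<j_n}(h_{j+1}-h_j)+(c_\phi-h_{j_n}).$$

The $j$th increment has size at most $3\cdot2^j$, supremum norm at most $\ell/2$, and $\mu$-norm at most $2a_\mu(\phi,2^j)$. Apply Lemma 3.3 to each increment. By Cauchy–Schwarz and Lemma 3.2, the last term contributes at most

$$C\sqrt{\mathcal E_n}\,a_\mu(\phi,2^{j_n})\le C\sqrt{2\lambda2^{j_n}}\,a_\mu(\phi,2^{j_n}).$$

Summing proves (6). ∎

The explicit rates require one more lemma.

**Lemma 3.4.** In the setting of Theorem 3.2, let $\Psi$ be $\varepsilon^*$, or $c_\phi$ with $\phi\in\mathcal G$. For every $1\le J\le n$, there is a network $h$ with $S(h)\le J$, $\|h\|_\infty\le\ell/4$ and

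$$\sup_{|z|_\infty\le\ell}\|h-\Psi\|_z\le\ell^CJ^{-r}.$$

## 4 Conclusion

A diffusion model trained only to denoise can estimate discontinuous moments much more accurately than its total variation error suggests. It does so while remaining an optimal density estimator, which linear and local methods cannot do. In IVQR this removes the need for an oversized first-stage sample when $\beta\ge D/2$ and $\alpha\ge2k$.

The results concern empirical risk minimizers, and the logarithmic factors are not optimized. We do not derive limit distributions. The lower bound shows that the quadratic term in (6) has the right order uniformly over $\mathcal G$. Whether it is needed for a single fixed moment is not settled here.

## Supplementary Material

### A Proof of Lemma 3.1

It suffices to treat a fixed $z$, which we suppress. Given $W$, the forward process is Gaussian, and its time reversal has drift $V_t-2U/\sigma_t$ (Haussmann and Pardoux, 1986). Project this drift onto the filtration of the reversed process. By the Markov property and the innovation theorem, the reversed process solves the equation in (3) with $\varepsilon=\varepsilon^*$ and some Brownian motion $\bar B$. Only $U$ is projected, so no moment of $W$ is needed.

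Let $p^\circ$ be the output law of (3) with $\varepsilon=\hat\varepsilon$, started from the law of $V_T$. Since $m_T\le1/n$, comparing the two initial laws gives

$$\mathrm{TV}(\hat p,p^\circ)\le C\,\mathbb E\min\{1,|W|_+/n\}. \tag{7}$$

Both drifts are continuous and neither process explodes. The two path laws started from $V_T$ are therefore equivalent (Liptser and Shiryaev, 2001, Chapter 7), with density $e^\Lambda$, where

$$\Lambda=M-\tfrac12Q,\qquad M=-\sqrt2\int\frac{\hat\varepsilon-\varepsilon^*}{\sigma}\cdot d\bar B,$$

and $Q$ is the quadratic variation of $M$. Put $\delta^2=\|\hat\varepsilon-\varepsilon^*\|_z^2$. Then $\mathbb EM^2=\mathbb EQ=2\delta^2$. The variable $e^\Lambda-1-\Lambda$ is nonnegative with mean $\delta^2$. Writing $W'=V_{t_0}/m_{t_0}=W+U/n$, we obtain

$$\mathbb E|e^\Lambda-1-M|\le2\delta^2,\qquad \mathrm{KL}(\mathrm{law}(W')\,\|\,p^\circ)\le\delta^2. \tag{8}$$

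Now $\int\phi\,p^\circ=\mathbb E[e^\Lambda\phi(W')]$, and

$$|\mathbb E[M\{\phi(W')-\phi(W)\}]|\le\delta^2+\mathbb E|\phi(W')-\phi(W)|.$$

Hence $\int\phi\,p^\circ$ differs from $\mathbb E\phi(W)+\mathbb E[M\phi(W)]$ by at most $3\delta^2+2\mathbb E|\phi(W')-\phi(W)|$.

Let $u_t(v)=\mathbb E[\phi(W)\mid V_t=v]$. This function is smooth, and differentiating the Gaussian kernel gives $\nabla u_t=-c_\phi/\sigma_t$. In reversed time, $u_t(V_t)$ is a bounded martingale. By Itô's formula its differential is $-\sqrt2\,\sigma^{-1}c_\phi\cdot d\bar B$. The Itô isometry gives

$$\mathbb E[M\phi(W)]=\mathbb E[Mu_{t_0}(V_{t_0})]=2\langle\hat\varepsilon-\varepsilon^*,c_\phi\rangle_z.$$

Together with (7), this proves the lemma. ∎

### B Proofs of Lemmas 3.2 and 3.3 and Proposition 3.1

Let $\bar\varepsilon$ be $\varepsilon^*$ clipped to $[-\ell/4,\ell/4]^k$. Jensen's inequality for the squared distance to this cube, together with the Gaussian tail of $U$, gives $\|\bar\varepsilon-\varepsilon^*\|_z\le n^{-3}$ for every $z$. Put $\delta_g=[g]-\bar\varepsilon$ and $\bar U=U-\bar\varepsilon$. Let $\mathcal A_J$ consist of $\bar U$ and all fields $[g]$ and $\delta_g$ with $S(g)\le J$.

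**The event $\Omega$.** A network of size $J\le n^2$ can be taken to have width at most $J$. There are at most $(CLJ^2)^J$ sparsity patterns. On the clipped input domain, the output is $(Ce^{\ell^4}J)^{L+1}n^2$-Lipschitz in the parameters. Thus $\mathcal A_J$ has a uniform $n^{-2}$-net of log-cardinality at most $CJ\ell^8$.

For $a,b\in\mathcal A_J$, the variable $\langle a,b\rangle_{W,Z}$ is bounded by $C\ell^3$ and has second moment at most $C\ell^3\|a\|^2$. Its conditional mean given $Z$ satisfies the same bounds. Bernstein's inequality and a union bound over the nets and over $J$ give deviations of at most $C(\|a\|\sqrt{\ell^{11}J/n}+\ell^{11}J/n)$. Hence, on an event $\Omega$ of probability at least $1-n^{-2}$,

$$|\langle a,b\rangle_n-\langle a,b\rangle|+|\langle a,b\rangle_{\mu_n}-\langle a,b\rangle|\le\tfrac18\big(\|a\|\sqrt{\lambda J}+\lambda J\big) \tag{9}$$

for all $1\le J\le n^2$ and $a,b\in\mathcal A_J$. We work on $\Omega$.

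**Proof of Lemma 3.2.** We have $\mathcal L_n(g)-\|\bar U\|_n^2=\|\delta_g\|_n^2-2\langle\delta_g,\bar U\rangle_n$. Also $|\langle\delta_g,\bar U\rangle|=|\langle\delta_g,\varepsilon^*-\bar\varepsilon\rangle|\le n^{-2}$. For $S(g)\le J$, inequality (9) gives

$$\big|\mathcal L_n(g)-\|\bar U\|_n^2-\|\delta_g\|^2\big|\le\tfrac23\big(\|\delta_g\|^2+\lambda J\big). \tag{10}$$

Comparison with $g=0$ shows that $S(\hat g)\le n$ and $\lambda\le\mathcal E_n\le\lambda n$. Apply (10) to $\hat g$ and to the network attaining $\mathcal E_n$, and use (5). This gives $\|\delta_{\hat g}\|^2+\lambda S(\hat g)\le C\mathcal E_n$. By (9), the same bound holds for $\|\delta_{\hat g}\|_n^2$ and $\|\delta_{\hat g}\|_{\mu_n}^2$. ∎

**Proof of Lemma 3.3.** By (4) and (5),

$$\mathcal L_n(\hat g)\le\mathcal L_n(\hat g+\theta h)+\lambda J,\qquad|\theta|\le1. \tag{11}$$

Each coordinate of $b_\theta=[\hat g+\theta h]-\hat\varepsilon$ lies between $0$ and that of $\theta h$. Moreover, $b_\theta=\theta h$ unless $|\hat\varepsilon|_\infty>\ell/2$, in which case $|\delta_{\hat g}|\ge\ell/4$. Therefore

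$$|b_\theta-\theta h|\le C|\theta|\min\{\ell,\ |\delta_{\hat g}|^2/\ell\}.$$

Since $|\hat\varepsilon-U|\le C\ell+|U|\mathbf 1\{|U|>\ell\}$, it follows that

$$|\langle\hat\varepsilon-U,b_\theta-\theta h\rangle_n|\le C|\theta|(\|\delta_{\hat g}\|_n^2+n^{-2})\le C|\theta|\mathcal E_n.$$

Expanding the square in (11) gives

$$0\le2\theta\langle\hat\varepsilon-U,h\rangle_n+\theta^2\|h\|_n^2+C|\theta|\mathcal E_n+\lambda J.$$

Take $\theta=\pm\min\{1,\sqrt{\lambda J}/\|h\|_n\}$ and use $\lambda J\le2\mathcal E_n$. Then

$$|\langle\hat\varepsilon-U,h\rangle_n|\le C(\|h\|_n\sqrt{\lambda J}+\mathcal E_n).$$

Since $h=[h]$, three applications of (9) yield

$$\begin{aligned}
\|h\|_n+\|h\|&\le C(\|h\|_\mu+\sqrt{\lambda J}),\\
|\langle h,\bar U\rangle_n|&\le C(\|h\|\sqrt{\lambda J}+\lambda J),\\
|\langle\delta_{\hat g},h\rangle_n-\langle\delta_{\hat g},h\rangle_\mu|&\le C\mathcal E_n.
\end{aligned}$$

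The last one uses $\|\delta_{\hat g}\|^2\le C\mathcal E_n$ and the fact that both networks have size at most $C\mathcal E_n/\lambda$. The identity $\delta_{\hat g}=(\hat\varepsilon-U)+\bar U$ completes the proof. ∎

**Proof of Proposition 3.1.** Let $\mathcal R(J)=\min_{S(g)\le J}\mathcal L_n(g)$, which is nonincreasing. The network attaining $\mathcal E_n$ has size at most $J_0$. By (10), every minimizer with $J\in(J_0,2J_0]$ satisfies $\|\delta_g\|^2\le C\lambda J_0$, and $\mathcal R(J_0)-\mathcal R(4J_0)\le C\lambda J_0$.

Call $J$ bad if $\mathcal R(J)-\mathcal R(J+m)>\ell\lambda m$ for some $1\le m\le2J_0$. Repeatedly take the smallest uncovered bad $J$ and cover $[J,J+m)$. These intervals are disjoint, so their total length is at most $CJ_0/\ell$. For every other $J$, (11) holds with $\ell\lambda$ in place of $\lambda$ for perturbations of size at most $2J_0$. The proofs of Lemma 3.3 and Theorem 3.1 then apply with the stated changes. ∎

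### C Proof of Lemma 3.4

**Step 1: Circuits.** By a *circuit* we mean an acyclic computation of depth $O(\ell)$, with at most $n^2$ edges, whose gates are affine maps, ReLUs and products of two inputs. Its coefficients and gate values on the input domain must be $e^{O(\ell^{3/2})}$.

By Yarotsky (2017, Proposition 3) and rescaling, multiplication on $[-M,M]^2$ is computed to accuracy $\eta$ by a ReLU network of depth and size $O(\log(M/\eta))$, with weights $O(M^2)$. Each layer of a circuit amplifies errors by at most $e^{O(\ell^{3/2})}$. Taking $\log(1/\eta)=C\ell^{5/2}$ reproduces the circuit within $n^{-r}$ at depth $O(\ell^{7/2})$. Values are carried across layers by $t=t_+-(-t)_+$. Thus a circuit with $N$ edges yields an admissible network of size $N\ell^C$.

It therefore suffices to build circuits of size $J\ell^C$ and error $\ell^CJ^{-r}$. We then rescale $J$, using the zero network when $J\le\ell^C$.

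Two functions have circuits of size $O(\ell)$ and error $n^{-r}$. For $1/t$ on $[1/A,A]$, use a geometric series. For $\cos(\omega\cdot z+\vartheta)$, fold the argument into $[0,\pi]$ by $O(\ell)$ reflections and use a Taylor polynomial.

**Step 2: Hölder functions.** Let $G(v,v')$ be a function on $\mathbb R^{k'}\times\mathbb R^{D'-k'}$ that obeys the bounds of $\mathcal H^\gamma(\ell^C)$, $\gamma\ge1$, except that $G$ itself need only be bounded at the origin. Then some circuit $\tilde G$ of size $J\ell^C$ satisfies

$$|G-\tilde G|\le\ell^C\big(|v|_+^{k'}/J\big)^{\gamma/D'}\quad\text{when }|v|_+^{k'}\le J,\ |v'|_\infty\le2\ell. \tag{12}$$

To see this, for each dyadic $1\le R\le2J^{1/k'}$, place a grid of mesh $(R^{k'}/J)^{1/D'}$ on $[-2R,2R]^{k'}\times[-2\ell,2\ell]^{D'-k'}$. Combine the Taylor polynomials at its nodes using tensor products of hat functions. Glue these $O(\ell)$ approximations by a piecewise linear dyadic partition of unity in $|v|_\infty$.

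Call $G(v,z)$, with $v\in\mathbb R^k$, *good* if $|G|\le\ell^C$ and, for each $J\le n$, some circuit $\tilde G$ of size $J\ell^C$ satisfies

$$\sup_{|z|_\infty\le\ell}\int_{|v|_\infty\le n^3}|G-\tilde G|^2\,\nu(v)\,dv\le\ell^CJ^{-2r}.$$

By clipping, $\tilde G$ may be given the same bounds as $G$. Sums and products of good functions are good. So is the reciprocal of a good function with values in $[1/A,A]$. Since $2rk\le\alpha-k$,

$$\int\min\{1,|v|_+^k/J\}^{2r}\,\nu(v)\,dv\le C\ell J^{-2r}. \tag{13}$$

By (12) and (13), every function in $\mathcal H^\beta(\ell^C)$ on $\mathbb R^D$ is good.

**Step 3: A fixed noise level.** Fix $\rho=e^s$ with $|s|\le\ell+1$, and use the coordinate $\xi=W+\rho U$. We show that $\Psi$ is good as a function of $(\xi/\max\{1,\rho\},z)$.

Let $\mathsf K(\xi,u)$ be the probability density in $u$ proportional to $\nu(\xi-\rho u)e^{-|u|^2/2}$. We have

$$(1+\rho|u|)^{-\alpha}\le\nu(\xi-\rho u)/\nu(\xi)\le(1+\rho|u|)^\alpha. \tag{14}$$

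Hence $\int e^{|u|^2/4}\mathsf K\,du\le Cn^{2\alpha}$, and Jensen's inequality gives

$$\sup_\xi\int e^{|u|^2/(4\ell)}\,\mathsf K(\xi,u)\,du\le C. \tag{15}$$

The true posterior of $U$ is at most $A^2\mathsf K$, so it also satisfies (15). In particular $|\Psi|\le C\sqrt\ell$, and a final clipping at $\ell/4$ does no harm.

For $m(u)\in\{1,u_1,\dots,u_k\}$, put

$$N_m[G](\xi,z)=\int G(\xi-\rho u,z)\,m(u)\,\mathsf K(\xi,u)\,du.$$

Then $\mathbb E[\phi\,m(U)\mid\xi,z]=N_m[F\phi]/N_1[F]$, and $N_1[F]\in[1/A,A]$. The cosine in $\phi$ factors out. It remains to show that $N_m[G]$ and $N_m[G\mathbf 1_f]$ are good, where $G\in\mathcal H^\beta(C)$ and $\mathbf 1_f=\mathbf 1\{y\le f(x)\}$.

*Case $\rho\ge1$.* Integrate over $w$ instead of $u$. Derivatives in $\xi/\rho$ fall only on $m$ and the Gaussian factor, and are bounded by $\ell^C$ by (15). Derivatives in $z$ fall only on $G$. Both functions therefore lie in $\mathcal H^\beta(\ell^C)$.

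*Case $\rho<1$.* Every derivative of $\nu$ is bounded by $C\nu$. By (14), every derivative of $\mathsf K$ of fixed order is bounded by $Ce^{-|u|^2/4}$. Hence $N_m[G]\in\mathcal H^\beta(C)$.

For the discontinuous term, write $\xi=(\xi',\xi_k)$ and $u=(u',u_k)$. Put

$$\zeta=\frac{\xi_k-f(\xi')}{\rho},\qquad \Gamma(\xi',u')=\int_0^1u'\cdot\nabla f(\xi'-\theta\rho u')\,d\theta.$$

The indicator restricts the integral to $u_k\ge\zeta+\Gamma$. Substitute $\xi_k=f(\xi')+\rho\zeta$ and $u_k=\zeta+\Gamma+b$, with $b\ge0$. This expresses $N_m[G\mathbf 1_f]$ as a function $G^\sharp(\xi',\zeta,z)$ of $D$ variables.

We claim that $G^\sharp\in\mathcal H^\beta(C)$, uniformly in $\rho$. Since $\beta_q\ge\beta+1$, we have $\Gamma(\cdot,u')\in\mathcal H^\beta(C|u'|)$. On any unit ball of $(\xi',\zeta,z)$, the Hölder norm of the integrand is thus at most $C|u'|_+^C\sup e^{-|u|^2/5}$, with the supremum taken over that ball. On the ball, $u_k$ varies by at most $C|u'|_+$. The bound therefore has a uniformly bounded integral over $(u',b)$, proving the claim.

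Let $\chi_0$ be piecewise linear, equal to one on $[-\ell,\ell]$ and to zero outside $[-2\ell,2\ell]$. Let $\chi_-=(1-\chi_0)\mathbf 1_{(-\infty,0]}$. Since $|\Gamma|\le C|u'|$,

$$N_m[G\mathbf 1_f]=\chi_-(\zeta)N_m[G]+\chi_0(\zeta)G^\sharp(\xi',\zeta,z)+O(e^{-c\ell^2}). \tag{16}$$

By (13), only the region $|\xi|_+^k\le J$ matters. First replace $f$ by the circuit $\tilde f$ from (12), with $k'=D'=d$, and let $\tilde\zeta=(\xi_k-\tilde f(\xi'))/\rho$. The main terms of (16) change by at most $C$ times the difference between $\zeta$ and $\tilde\zeta$ after both are clipped to $[-2\ell,2\ell]$. That difference has integral $4\ell|f-\tilde f|(\xi')$ over $\xi_k$, with no factor $1/\rho$. The change is also bounded. Since $D\ge2d$ gives $\beta_q/d\ge2r$, its squared $\nu$-norm is at most

$$\ell^C\int_{\mathbb R^d}\big(|\xi'|_+^d/J\big)^{2r}|\xi'|_+^{-\alpha}\,d\xi'\le\ell^CJ^{-2r}.$$

Next replace $N_m[G]$ and $G^\sharp$ by their circuits from (12), using $k'=d$ and $D'=D$ for $G^\sharp$. By (13), the additional squared error has the same order. Thus $N_m[G\mathbf 1_f]$ is good.

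**Step 4: All noise levels.** At fixed $\xi$, changing $s$ to $s+\theta$ replaces $U$ by $e^{-\theta}U$ and tilts its posterior by $\exp\{(1-e^{-2\theta})|U|^2/2\}$. For complex $|\theta|\le c/\ell$, (15) and Jensen's inequality show that the normalizer is within $1/2$ of one. Hence $\Psi$ is analytic in $s$ on these discs and bounded there by $C\sqrt\ell$, uniformly in $(\xi,z)$.

Take a hat partition of unity on $[-\ell,\ell]$ with mesh $c/(10\ell)$. On each support, interpolate at $C\ell$ Chebyshev nodes. By Hermite's remainder formula, the error is smaller than any prescribed power of $1/n$ if $C$ is large enough. The Lagrange polynomials are bounded by $C\ell$ on that support. After $s$ is clipped to it, they are circuits, with partial products $e^{O(\ell\log\ell)}$. At each of the $O(\ell^3)$ nodes, insert the circuit from Step 3.

For $s$ within distance one of a node $s_i$, the conditional density of $(W+e^sU)/\max\{1,e^{s_i}\}$ is at most $C\nu$. For $s_i\le0$ this follows from (14). For $s_i>0$ the density is bounded, and at $|v|\ge1$ the claim follows by splitting the convolution according to whether $|W|e^{-s_i}\le|v|/2$. The errors from Step 3 therefore add up to at most $\ell^CJ^{-r}$ in $\|\cdot\|_z$.

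Finally, the circuit must compute $\xi=V_t\sqrt{1+e^{2s}}$. The same interpolation gives the factor to any prescribed polynomial accuracy. This rescaling preserves the density bound, and changes $\Psi$ negligibly because $|\nabla_\xi\Psi|\le Cn\ell$. Input clipping is active with probability at most $Cn^{-2(\alpha-k)}\le CJ^{-2r}$. ∎

### D Proof of Theorem 3.2

**Upper bounds.** The probability that $|Z|_\infty>\ell$ is smaller than any power of $1/n$. Lemma 3.4 thus gives $\mathcal E_n=\widetilde{\mathcal O}(R_n)$ and $a_{P_Z}(\phi,J)\le\ell^CJ^{-r}$ on $\mathcal G$. With probability at least $1-n^{-2}$ all $|Z_i|_\infty\le\ell$, and then $a_{\mu_n}$ obeys the same bound. The sum in (6) is therefore at most

$$\ell^Cn^{-1/2}\sum_{2^j\le\ell^Cn^{1/(2r+1)}}2^{j(1/2-r)}=\widetilde{\mathcal O}(n^{-1/2}+R_n).$$

The functions $f$ and $q$ are Lipschitz, and $Y-f(X)$ has a bounded conditional density. Hence $\eta_\mu(\phi)\le C(\ell/n+n^{k-\alpha})=\widetilde{\mathcal O}(R_n)$. This proves the moment bounds.

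Since $|\nabla_wp|\le C\nu$, the conditional laws of $W$ and $W+U/n$ are within $C/n$ in total variation. Combine this with (7), (8) and Lemma 3.2, using $H^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$. Both losses are bounded, so the exceptional event contributes $O(n^{-2})$.

**Lower bounds.** Consider $p_\sigma=\nu+c\,b\sum_{j\le M}\sigma_j\psi_j$ with $\sigma\in\{\pm1\}^M$. The $\psi_j$ are translated and dilated copies of a smooth bump, with disjoint supports and zero integral in $w$. We use two choices.

1. The supports are cubes of side $\delta=n^{-1/(2\beta+D)}$ in $[0,1]^D$. Here $b=\delta^\beta$ and $M\asymp\delta^{-D}$. Put $b'=\delta^\beta$.
2. The bumps depend only on $w$, and their supports are unit cubes in $[-2n^{1/\alpha},-n^{1/\alpha}]^k$. Here $b=1/n$ and $M\asymp n^{k/\alpha}$. Put $b'=1$.

For small $c$, both families satisfy Assumption 3.1, and neighboring vertices have $\chi^2$-divergence at most $1/n$. The class $\mathcal G$ contains $cb'\sum_j(\sigma_j-\sigma_j')\psi_j$, obtained with $f\equiv1$, $\omega=0$ and $\vartheta=0$. Both losses between $p_\sigma$ and $p_{\sigma'}$ are thus at least a constant times their Hamming distance divided by $n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cM/n$, and the larger of the two values is of order $R_n$. A two-point argument with one fixed bump of height $cn^{-1/2}$ gives the remaining term. ∎

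### E Proof of Theorem 3.3

Suppose the conclusion fails. Then, for some small $\kappa>0$ and along a subsequence, the worst-case bias over $\mathcal G_0$ is $o(\delta^{\beta+1})$, where $\delta=n^{-1/(2\beta+D)-\kappa}$. We take $\kappa$ small enough that $n\delta^D$ grows polynomially. Write $O_i=(W_i,Z_i)$, $e=\tilde p-\nu$, and $\mathbb E_0$ for expectation under $\nu$.

**Step 1: Ridge perturbations.** Let $\psi$ be the $k$th derivative of a smooth function supported in $[-1,1]$, normalized so that $\int\psi^2=1$. Let $\chi(x)$ be a smooth probability density supported in $[0,1]^d$. Define

$$t(w,z)=\psi\Big(\frac{y-a\cdot x-b}{\delta}\Big)\cos(\omega\cdot z+\vartheta),\qquad g=c\,\delta^\beta\chi t.$$

Draw $(a,b)$ from a smooth density $\varsigma$ supported in $[-1,1]^k$. Independently, draw $\omega$ uniformly from $2\pi\{1,\dots,\lceil1/\delta\rceil\}^{d_z}$ and $\vartheta$ uniformly from $[0,2\pi]$. Write $\mathbb E_t$ for this average. Then

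$$\mathbb E_t|t(w,z)|\le C\delta/|x|_+. \tag{17}$$

For small $c$, the density $\nu+g$ satisfies Assumption 3.1, and $\iint gt=c\delta^{\beta+1}/2$. Since $\psi(u)=-\int\psi'(v)\mathbf 1\{u\le v\}\,dv$, the function $t$ is a signed mixture of elements of $\mathcal G_0$ with bounded total mass. Its bias is thus $o(\delta^{\beta+1})$ under both $\nu$ and $\nu+g$.

Write the likelihood ratio as $1+\Sigma+R$, where $\Sigma=\sum_i(g/\nu)(O_i)$. Subtracting the two expectations of $\iint\tilde p\,t$ and averaging over $t$ gives

$$\mathbb E_t\mathbb E_0\Big[(\Sigma+R)\iint et\Big]=\big(\tfrac c2+o(1)\big)\delta^{\beta+1}. \tag{18}$$

We show that the left side is $o(\delta^{\beta+1})$.

**Step 2: The first-order term.** The contribution of $\Sigma$ is $c\delta^\beta\,\mathbb E_0\iint eG$, where

$$G(w,z)=\sum_i\frac{\chi(X_i)}{\nu(W_i)}\,\mathbb E_t[t(w,z)\,t(O_i)].$$

The summands are centered. The kernel $\mathbb E_t[t(w,z)t(w',z')]$ factors as $\Gamma_1(w,w')\Gamma_2(z,z')$. By orthogonality, $|\Gamma_2|\le1$ and $\int\Gamma_2^2\,dz'\le\delta^{d_z}$. Substituting $b=y-a\cdot x-\delta u$ gives

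$$\Gamma_1=\delta\iint\psi(u)\,\psi\Big(u+\frac{y'-y-a\cdot(x'-x)}{\delta}\Big)\,\varsigma(a,y-a\cdot x-\delta u)\,du\,da.$$

For $x'\in[0,1]^d$, this vanishes unless $|y'|\le C$ and $|y-y'|\le C(\delta+|x-x'|)$. Integrating by parts $k$ times in $a$, in the direction $x'-x$, yields

$$|\Gamma_1|\le C\delta\min\{1,\ \delta+\delta/|x-x'|\}^k.$$

It follows that $\int_{x'\in[0,1]^d}\Gamma_1^2\,dw'\le C\delta^{2+k}$. Each summand of $G$ is thus bounded by $C\delta$ and has variance at most $C\delta^{2+D}$. Bernstein's inequality gives

$$\|G\|_\infty\le C\ell\delta\sqrt{n\delta^D},$$

outside an event whose probability is any prescribed power of $1/n$. To obtain the supremum, note that (17) gives $|G|\le C\delta$ for $|x|\ge n$. For $|x|\le n$, the function $G$ is $Cn/\delta$-Lipschitz and vanishes unless $|y|\le Cn$, so a polynomial grid suffices.

The contribution of $\Sigma$ is therefore at most

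$$C\ell\,\delta^{\beta+1}\sqrt{n\delta^D}\;n^{-\beta/(2\beta+D)+o(1)}=\delta^{\beta+1}n^{-\kappa D/2+o(1)}.$$

**Step 3: The remainder.** The variable $R$ is a sum of products of at least two distinct factors $(g/\nu)(O_i)$. Given the instruments, these factors are independent and centered. If $\tilde p$ is linear, $R$ therefore contributes zero.

Suppose $\tilde p$ is local, and fix $(w,z)$. Replace each observation outside the $\varrho_n$-ball around this point by a dummy symbol. Let $g_i$ be the conditional mean of $(g/\nu)(O_i)$ given the censored observation. Then

$$\mathbb E_0[e(w,z)R]=\mathbb E_0[e(w,z)R'],\qquad R'=\prod_i(1+g_i)-1-\sum_ig_i.$$

The $g_i$ are independent, centered and bounded by $C\delta^\beta$. The ball meets the support of $g$ in volume at most $C\delta\varrho_n^{D-1}$, so

$$\sum_i\mathbb E_0g_i^2\le v_n:=Cn\delta^{2\beta+1}\varrho_n^{D-1}=n^{-(2\beta+1)\kappa+o(1)}.$$

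Also $\delta^{2\beta}\le v_n$. Bernstein's inequality for $\sum g_i$ and $\sum g_i^2$, followed by expansion of $\log\prod(1+g_i)$, gives $|R'|\le C\ell^2v_n$ outside an event of arbitrarily small polynomial probability. That event is negligible: $\mathbb E_0R'^2\le1$, $e$ is polynomially bounded, and $R'=0$ for $(w,z)$ outside a fixed bounded set. By (17), the contribution of $R$ is at most

$$C\delta\,\ell^2v_n\,n^{-\beta/(2\beta+D)+o(1)}=\delta^{\beta+1}n^{-(\beta+1)\kappa+o(1)}.$$

Steps 2 and 3 contradict (18). ∎

### F Proof of Theorem 3.4

Here $r\ge1/2$. By Theorem 3.2, replacing $\widehat{\mathcal T}$ by $\mathcal T$ changes the averages in (2) by $\widetilde{\mathcal O}(n^{-1/2})$, uniformly in $f$, $\omega$ and $\tau$.

Each $\mathcal Tf$ lies in $\mathcal H^\beta(A)$ on $\mathbb R^{d_z}$. On $|z|_\infty\le\ell$, the functions $(\mathcal Tf-\tau)e^{\mathrm i\omega\cdot z}$ have supremum-norm entropy at most $C\ell^{d_z}\eta^{-d_z/\beta}+C\log(n/\eta)$ at scale $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $d_z<2\beta$, Dudley's bound and the bounded differences inequality show that their sample averages are within $\widetilde{\mathcal O}(n^{-1/2})$ of their means, with probability at least $1-n^{-2}$. The population criterion vanishes at $f_0$, which proves the first claim.

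For the second claim, put $u=\hat f-f_0$. The map $\mathcal T$ is continuous on $L^2(P_X)$. Compactness, uniqueness and the first claim imply that $\|u\|_X\to0$ uniformly on the event just constructed. Since $|\partial_yp|\le C|x|_+^{-\alpha}$ and $X$ has density at least $c|x|_+^{1-\alpha}$,

$$\|\mathcal T\hat f-\tau-\mathcal T'u\|_\infty\le C\|u\|_X^2.$$

Let $K_n=\lceil n^{d/(2\beta_q+2a+d)}\rceil$. Assumption 3.4 and Bessel's inequality give, for $K\le K_n$,

$$\|u\|_X\le C_1\big\{K^{a/d+1/2}\ell^Cn^{-1/2}+K^{a/d}\|u\|_X^2+K^{-\beta_q/d}\big\}.$$

Assume $u\ne0$, and let $K$ be the smallest integer with $C_1K^{-\beta_q/d}\le\|u\|_X/4$. If $K>K_n$, the claim follows at once. Otherwise the quadratic term is at most $C\|u\|_X^{2-a/\beta_q}\le\|u\|_X/4$, because $a<\beta_q$. Hence $\|u\|_X\le2C_1K_n^{a/d+1/2}\ell^Cn^{-1/2}$, which is the stated rate. ∎

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

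Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*.

Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* 80.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025). DDPM score matching and distribution learning. Preprint.

Decruyenaere, A. et al. (2024). Debiasing synthetic data generated by deep generative models. *NeurIPS*.

Feng, X., Jiang, X., Jiao, Y., Kang, L. and Liu, J. (2026). Conditional diffusion for nonparametric instrumental variable quantile regression. arXiv:2608.08204.

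Fu, H., Yang, Z., Wang, M. and Chen, M. (2024). Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory. Preprint.

Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields* 141.

Haussmann, U. G. and Pardoux, E. (1986). Time reversal of diffusions. *Ann. Probab.* 14.

Horowitz, J. L. and Lee, S. (2007). Nonparametric instrumental variables estimation of a quantile regression model. *Econometrica* 75.

Imaizumi, M. and Fukumizu, K. (2019). Deep neural networks learn non-smooth functions effectively. *AISTATS*.

Kang, L., Liu, J. and Shi, J. (2026). Flow-based nonparametric instrumental variables regression: Estimation, inference, and structural gradient recovery. arXiv:2612.22091.

Lin, Z. and Han, F. (2026). Generative bootstrap processes. arXiv:2609.13471.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*. Springer.

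Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* 138.

Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* 25.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2025). Generalization bounds for score-based generative models: A synthetic proof. arXiv:2507.04794.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Yu, Y. and Yu, L. (2026). Diffusion models with heavy-tailed targets: Score estimation and sampling guarantees. arXiv:2601.06715.
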